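\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{exmpl}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}

\title{Bidding for Unanimity: How Much of a Cross-Application Arbitrage Do Applications Capture?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A blockchain application that controls the order of its transactions can auction that order and so recover the profits of arbitrageurs. \emph{Unanimity override} \citep{canidio} grants such control when applications agree, and turns to a default order, such as priority fees, when they do not. I ask who captures an arbitrage that spans $k\geq2$ applications, each of which ranks transactions by their bids. Two searchers with the same known value compete for it, and may insert further transactions and deploy applications. Each application and the proposer charge the searchers' highest offers in a separate first-price, all-pay, or intermediate auction, so payments do not depend on whose trade succeeds. I construct an equilibrium for every $k$. In every symmetric equilibrium, and in every equilibrium if all auctions are all-pay, the applications together receive an expected share of exactly $2/(k+1)$, and the proposer receives the rest. Removing the fee market does not help them: with one transaction per searcher, $k\geq3$, and a coin flip as the default order, their share is $1/(k-1)$. The equilibrium is self-similar. It extends the known solution of the three-object ``chopstick'' auction to apex games of every size.
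\end{abstract}

\section{Introduction}

One reason applications want sequencing rights is revenue. When the price in an automated market maker becomes stale, the first trader to reach it earns a profit. If the blockchain orders transactions by priority fee, the traders who look for such profits, called \emph{searchers}, compete them away in fees, and the block proposer collects. If the market maker can rank swaps by what they pay to it, the same competition returns the profit to the application.

\citet{canidio} proposes a way to grant these rights on a shared chain. Under his rule, unanimity override, a pair of transactions is ordered as the relevant applications wish whenever they agree, subject to a fallback for cycles. A transaction that touches only one application with ordering preferences is fully protected, so he concludes that on-chain auctions work when bidders keep their transactions simple. But some bidders cannot. An atomic arbitrage through three pools must touch all three, and if each pool auctions its ranking, the trade falls outside the rule's guarantees. A searcher must then decide how to divide its spending between three bids and a fee. It is not obvious who ends up with the money.

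In this paper, I answer this question for two searchers and an opportunity that spans $k\geq 2$ applications. The competition reduces to a simple contest. A searcher wins either by outbidding its rival at all $k$ applications, or by paying the higher fee and outbidding its rival at one of them. In the language of voting, this is an \emph{apex game}, with the proposer as the apex player. The reduction holds even though searchers can create cycles and deploy applications, because a searcher can defend its bids with $k$ auxiliary transactions.

The main result is that, in every symmetric equilibrium, the expected value of the opportunity is divided as follows:
\[
  \text{each application: }\frac{2}{k(k+1)},\qquad
  \text{the proposer: }\frac{k-1}{k+1},\qquad
  \text{the searchers: }0 .
\]
One application on its own would capture everything. Two capture two thirds, three capture one half, and the share vanishes as the trade grows longer. The applications can always overrule the fee when they agree, but making them disagree is cheap. The searcher with the higher fee needs only one application, and its rival does not know which, so the rival must pay at all $k$.

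One might blame the priority fee and replace it with a lottery. I solve this game as well, for $k\geq3$ and one transaction per searcher. The applications then receive $1/(k-1)$, which is strictly less than before when $k\geq4$. The rest stays with the searchers.

Both results rest on one inequality, which is the main technical contribution. In equilibrium, a searcher draws its offers one binary digit at a time. At each digit it picks, with equal probabilities, either nothing or one of the minimal sets of auctions that suffice to win. It is fairly easy to find prices that make the searchers indifferent among the offers drawn in this way. The inequality shows that no other offer does better.

The model has limits. There are two searchers, the value is commonly known, and only a complete trade earns or disturbs the opportunity. Most importantly, each auction is settled on its own: its highest bidder pays even if the other searcher gets the trade. The loser of an auction may pay any fixed fraction of its offer, and this fraction does not affect the shares. Bids that are refunded whenever the trade reverts are not covered.

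After a discussion of related work, Section~\ref{sec:model} sets up the game and Section~\ref{sec:first} reduces it to the apex contest. Section~\ref{sec:eq} constructs the equilibrium and derives the shares. Section~\ref{sec:robust} considers a random default order and a different way of charging bids. The longer proofs are collected in the appendix.

\paragraph{Literature.} \citet{canidio} and \citet{durvasula} study which ordering constraints a protocol can offer to applications. Canidio also compares, through examples, the cost of front-running with and without his rule, but does not solve for equilibrium bids. Searcher competition in a single auction is studied by \citet{zhu}, who allow losers to pay part of their bids, as I do; see \citet{baye} for the all-pay case. \citet{mamageishvili} study an arbitrage that requires winning on two chains, with shared or separate sequencing. These models have no default order that resolves disagreement between several auctions.

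The closest work is on simultaneous auctions. With $k=2$ and one transaction per searcher, winning means taking two auctions out of three. This is the \emph{chopstick auction} solved by \citet{sr-a}. \citet{ewerhart} found a second, self-similar equilibrium, in a tradition that goes back to the Blotto solutions of \citet{gross}. For $k=2$ my bid distribution is his, and I take from him the idea of building the strategy digit by digit. Moving between payment formats by holding expected payments fixed is due to \citet{szentes}. \citet{sr-b} treat majority auctions with more objects, but with identical objects and sufficiently many bidders. I know of no earlier solution of the two-bidder apex auction for any $k\geq3$. The case $k=2$ is special: the bids are pairwise independent, and the expected payment is a quadratic function of a bid's quantile. Both properties fail in my construction for $k\geq3$, and the verification requires a different argument.

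The asymmetry between needing one contest and needing all of them is familiar from the attack and defense of weakest-link networks \citep{kovenock}, where the attacker strikes a single target at random. There, the two roles are given. Here, they are assigned by the fee auction, which runs at the same time as the others.

\section{The model}\label{sec:model}

There are $k\geq2$ applications $a_1,\dots,a_k$, a proposer, and two risk-neutral searchers. Every transaction carries a nonnegative priority fee, and a nonnegative bid for each $a_i$ it interacts with. The \emph{default order} ranks transactions by fee, with ties broken at random. Application $a_i$ ranks the transactions that interact with it by their bids, with ties broken by the default order.

A transaction is \emph{complete} if it interacts with all of $a_1,\dots,a_k$. The sender of the first complete transaction to execute earns $1$. Other transactions earn nothing and leave the opportunity intact.

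The searchers move simultaneously. Each submits a finite set of transactions, at least one of them complete, and the block consists of these transactions. A searcher may also deploy applications with arbitrary rankings of its own transactions; it cannot make its rival's transactions interact with them. I also consider the \emph{one-transaction version} of the game, in which each searcher submits one complete transaction and nothing else.

\paragraph{The ordering rule.} The block is ordered by unanimity override, which I recall from \citet{canidio}. Write $M\succ_u M'$ if every application that interacts with both transactions weakly prefers $M$, and at least one strictly prefers it. A transaction is \emph{single-opinion} if exactly one of its applications has a non-constant ranking, and \emph{multi-opinion} if several do. Within each strongly connected component of $\succ_u$, the rule looks at the multi-opinion transactions that lie on a cycle of undemoted transactions, and \emph{demotes} the lowest of them in the default order. It repeats this until no such cycle is left. Demoted transactions are placed after the rest of their component, in default order. The block is then scheduled by always choosing, among the transactions with no unscheduled predecessor, the highest in the default order. I use the following consequence of Lemmas 2 and 3 in \citet{canidio}:
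\begin{equation}\label{eq:pres}
  \text{if $M\succ_u M'$ and $M$ is not demoted, then $M$ executes before $M'$.}
\end{equation}

\paragraph{Payments.} Call the proposer seller $0$, and application $a_i$ seller $i$. A searcher's \emph{offer} is the vector $x=(x_0,\dots,x_k)$, where $x_0$ is its highest fee and $x_i$ is its highest bid at $a_i$. Each seller $i$ has a parameter $\rho_i\in[0,1]$. The searcher with the larger $x_i$ pays it in full, and the other pays the fraction $\rho_i$ of its own; a coin breaks ties. Thus $\rho_i=0$ is a first-price auction and $\rho_i=1$ is an all-pay auction, and different sellers may use different formats. A searcher can always secure a nonnegative payoff by offering zero. Equilibrium means Nash equilibrium in mixed strategies.

\section{Who executes first}\label{sec:first}

\begin{defn}[beating]
An offer $x$ \emph{beats} an offer $y$ if either
\begin{itemize}
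  \item $x_i>y_i$ for every $i\in\{1,\dots,k\}$; or
  \item $x_0>y_0$, and $x_i>y_i$ for some $i\in\{1,\dots,k\}$.
\end{itemize}
\end{defn}

If $x$ and $y$ differ in every coordinate, exactly one beats the other. In the one-transaction version, that offer wins: either the applications are unanimous, or the fee decides. With more transactions, this can fail.

\begin{exmpl}
Let $k=2$. One searcher sends a transaction $M$ with bids $(0.1,0.3)$ and fee $0.4$. The other sends $M'$ with bids $(0.2,0.2)$ and fee $0.1$. The applications disagree, so $M$ would win on its fee. Now the second searcher adds a transaction $M'_1$ that interacts only with $a_1$, bids $0.2$, and pays no fee. Then $M'\succ_u M'_1\succ_u M$, there is no cycle, and $M'$ executes first.
\end{exmpl}

The same device also serves as a defense.

\begin{defn}[guarded offer]
For $x$ with $x_0>0$, the \emph{guarded offer} $x$ consists of $k+1$ transactions. The main transaction $M$ interacts with exactly $a_1,\dots,a_k$, bids $x_1,\dots,x_k$, and has fee $x_0$. For each $i$, the guard $M_i$ interacts only with $a_i$, bids $x_i$, and has fee zero.
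\end{defn}

\begin{lemma}[guards]\label{lem:guard}
Suppose one searcher submits the guarded offer $x$, and the other takes any action whose offer is $y$. If $x$ beats $y$, the first searcher wins.
\end{lemma}

Appendix~\ref{app:guard} gives the proof. The idea is that a guard turns a win at one application into a chain of unanimous comparisons, and the highest fee keeps that chain from being broken. In the one-transaction version, read ``guarded offer'' as the main transaction alone. The lemma is then immediate, so Propositions~\ref{prop:exist} and~\ref{prop:shares} below apply to both versions.

\section{Equilibrium}\label{sec:eq}

\subsection{A self-similar distribution}\label{subsec:dist}

Fix an integer $d\geq3$, and let $D=\{1,\dots,d\}$, $q=d-1$, and $p=1/(d+1)$. Square brackets around a statement denote its indicator. Draw sets $c_1,c_2,\dots$ independently and uniformly from the $d+1$ sets $\{1\},\dots,\{d\},D$, and define a random vector $Z\in[0,1]^d$ by
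\[
  Z_i=\sum_{n\geq1}2^{-n}\,[i\in c_n].
\]
The digits of $Z_i$ are independent and equal one with probability $2p$. Hence the coordinates have a common distribution function $F$, which is continuous and strictly increasing on $[0,1]$.

For $t\in[0,1]$ with binary digits $t_1,t_2,\dots$ (not ending in all ones, unless $t=1$), let
\[
  h(t)=\sum_{n\geq1}\frac{t_n}{2}\prod_{j<n}w(t_j),\qquad\text{where } w(0)=\frac1q,\quad w(1)=\frac12 .
\]
Prefixing the digit $0$ divides $h$ by $q$, and prefixing the digit $1$ replaces $h$ by $(1+h)/2$. Since $q\geq2$, the function $h$ is nondecreasing, satisfies $0<h(t)\leq t$ for $t>0$, and tends to $1$ as $t\to1$. Define
\[
  \Phi(t)=\int_0^t h\,dF .
\]
Conditioning on the first digit gives
\begin{equation}\label{eq:phi}
  \Phi\Big(\frac t2\Big)=p\,\Phi(t),\qquad
  \Phi\Big(\frac{1+t}2\Big)=p\,\big(\Phi(1)+\Phi(t)+F(t)\big).
\end{equation}
Setting $t=1$ determines $\Phi(1)$. Taking expectations gives $\E\Phi(Z_1)=p\,\E\Phi(Z_1)+2p^2(\Phi(1)+1/2)$. Therefore
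\begin{equation}\label{eq:mean}
  \Phi(1)=\frac1q,\qquad \E\Phi(Z_1)=\frac1{qd}.
\end{equation}

\begin{proposition}[dominance inequality]\label{prop:ineq}
For every $d\geq3$ and every $z\in[0,1]^d$,
\[
  \Prb(Z_i<z_i\text{ for all }i)-\Prb(Z_i>z_i\text{ for all }i)\ \leq\ \sum_{i=1}^d\Phi(z_i)-\frac1q .
\]
\end{proposition}

The proof, in Appendix~\ref{app:ineq}, is an induction on the number of binary digits of $z$. If the first digits of $z$ form one of the $d+1$ sets above, removing them returns the same inequality. Otherwise it returns a different one. I show that two further families of inequalities are enough to close the induction. Note that the inequality is tight: if $z$ is itself drawn from the distribution of $Z$, both sides have mean zero.

\subsection{The searchers' strategy}

Take $d=k+1$, so that $q=k$. A searcher draws $Z$ and assigns a \emph{level} to each seller:
\[
  L_i=Z_i\quad(i=1,\dots,k),\qquad L_0=1-Z_{k+1}.
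\]
In terms of levels, each binary digit follows one of $k+2$ equally likely patterns. It is one at no seller (\emph{pass}), at all applications but not the proposer (\emph{broad}), or at the proposer and a single application (one of $k$ \emph{narrow} patterns).

The level $L_i$ has distribution function $G_i$, and I attach to it a cost $C_i$, where
\begin{align*}
  G_i(r)&=F(r), & C_i(r)&=\Phi(r) \qquad (i=1,\dots,k),\\
  G_0(r)&=1-F(1-r), & C_0(r)&=G_0(r)+\Phi(1-r)-\frac1k .
\end{align*}
Finally, levels are converted into amounts by
\begin{equation}\label{eq:bid}
  \beta_i(r)=\frac{C_i(r)}{\rho_i+(1-\rho_i)G_i(r)},\qquad\beta_i(0)=0 .
\end{equation}
These amounts are chosen so that a searcher at level $r$ expects to pay $C_i(r)$ to seller $i$. For $k=2$ and first-price auctions, $F(r)=r$, $C_i(r)=r^2/2$, and $\beta_i(r)=r/2$, which is the equilibrium of \citet{ewerhart}.

\begin{proposition}[existence]\label{prop:exist}
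For every $k\geq2$ and all $\rho_0,\dots,\rho_k\in[0,1]$, it is an equilibrium for each searcher to draw its levels independently of the other and submit the guarded offer $(\beta_0(L_0),\dots,\beta_k(L_k))$. In this equilibrium, the searcher with the lower fee wins with probability $1/(k+2)$.
\end{proposition}

See Appendix~\ref{app:exist} for the proof. To see why the patterns work, compare the two searchers' first digits. A pass loses to every other pattern. Between broad and narrow, the winner is whoever wins the one application they both chose. Between two different narrow patterns, the winner is whoever pays the higher fee. Equal patterns send the whole contest to the next digit. So once the patterns differ, the outcome depends on at most one auction. Among such offers, the probability of winning is therefore a sum of terms, one for each auction, and $C_i$ charges exactly the term that belongs to seller $i$. Proposition~\ref{prop:ineq} deals with all other offers.

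\subsection{The division of the value}

The equilibrium need not be unique, as the two solutions of the chopstick auction show. The sellers' revenues are nevertheless pinned down.

\begin{proposition}[shares]\label{prop:shares}
Let $k\geq2$ and $\rho_0,\dots,\rho_k\in[0,1]$. In every symmetric equilibrium, each application has expected revenue $2/(k(k+1))$, the proposer has expected revenue $(k-1)/(k+1)$, and each searcher has expected payoff zero. If $\rho_i=1$ for all $i$, the same holds in every equilibrium, symmetric or not.
\end{proposition}

Appendix~\ref{app:shares} proves this by comparing an arbitrary equilibrium with the one just constructed. Only the order of the offers to a seller matters for winning. Hence raising one side's offers has the same effect as lowering the other side's. If neither change is profitable, the two sides must be spending the same amount at that seller.

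\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
Number of applications $k$ & 2 & 3 & 4 & 5 & 10\\
\hline
Each application & $1/3$ & $1/6$ & $1/10$ & $1/15$ & $1/55$\\
All applications & $2/3$ & $1/2$ & $2/5$ & $1/3$ & $2/11$\\
Proposer & $1/3$ & $1/2$ & $3/5$ & $2/3$ & $9/11$\\
\hline
\end{tabular}
\caption{Expected shares of the opportunity in a symmetric equilibrium.}
\end{table}

The applications would do best by agreeing on a single auction, but their individual incentives point the other way. Suppose one of them splits into two contracts, each with its own auction and both needed for the trade. Its revenue from this opportunity changes from $2/(k(k+1))$ to $4/((k+1)(k+2))$. This is a strict gain whenever $k\geq3$, although the applications' total falls.

\section{Robustness to the default order and to the payment rule}\label{sec:robust}

\paragraph{A random default order.} Suppose there are no priority fees and the default order is a fair coin flip. A lottery rewards sending many copies of a transaction, which is a separate problem, so I use the one-transaction version here. Barring ties, a searcher wins for sure if it outbids its rival at all applications, and with probability $1/2$ if the applications disagree.

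\begin{proposition}[random default order]\label{prop:coin}
Consider the one-transaction version with a random default order, $k\geq3$, and any $\rho_1,\dots,\rho_k\in[0,1]$. A symmetric equilibrium exists. In every symmetric equilibrium, each application has expected revenue $1/(k(k-1))$, and the two searchers together keep $(k-2)/(k-1)$. If $\rho_i=1$ for all $i$, the same holds in every equilibrium.
\end{proposition}

The proof, in Appendix~\ref{app:coin}, applies Proposition~\ref{prop:ineq} with $d=k$. The applications' total, $1/(k-1)$, equals $2/(k+1)$ at $k=3$ and is smaller for every $k\geq4$. On long trades, then, the applications earn more with a fee market than with a lottery, even though the proposer takes most of the value.

\paragraph{Charging every transaction.} In the model, guards are free, because a seller charges only a searcher's highest offer. Return to priority fees and unrestricted actions, and suppose instead that every transaction pays its fee and all its bids. I have not solved this game, nor shown that it has an equilibrium. However, no equilibrium can avoid the decline in the applications' share.

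\begin{proposition}[costly guards]\label{prop:costly}
If every transaction pays its fee and all its bids, the applications' total expected revenue is at most $8/k$ in any equilibrium.
\end{proposition}

The argument, in Appendix~\ref{app:costly}, uses the deviation familiar from weakest-link contests: bid at a single application, chosen at random.

\section{Conclusion}

Unanimity override lets an application sell its ranking, but what the ranking is worth depends on how many other applications the same trade touches. With two searchers, a known value, and separately settled auctions, $k$ applications capture $2/(k+1)$ of an arbitrage that needs all of them, in every symmetric equilibrium. From four applications on, the proposer earns more than all of them together, although the fee matters only when they disagree.

Three extensions seem most important: more than two searchers, private values, and bids that are refunded when the trade reverts. In the last case, a searcher's expected payment is no longer a sum of one term per auction, so the construction used here does not apply directly.

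\appendix

\section{Mathematical appendix}

\subsection{Proof of Lemma~\ref{lem:guard}}\label{app:guard}

\begin{proof}
Let $M'$ be any complete transaction of the rival. I show that $M$ executes before it. Since $x_0>0$, each $a_i$ ranks $M$ above $M_i$.

Suppose $x_i>y_i$ for all $i\geq1$. Then every application that $M$ interacts with ranks it first. Hence $M\succ_u M'$, and $M$ lies on no cycle and is not demoted. Now apply \eqref{eq:pres}.

Suppose instead that $x_0>y_0$ and $x_i>y_i$ for some $i\geq1$. Every cycle of $\succ_u$ has at least two multi-opinion transactions \citep[Lemma 1]{canidio}. Indeed, otherwise its single-opinion transactions would be consecutive and would share one application with a non-constant ranking, and every comparison on the cycle would be a strict preference of that application. Since $M$ has the highest fee in the block, it is never the lowest multi-opinion transaction on a cycle, so it is not demoted. The guard $M_i$ is single-opinion, so it is not demoted either. Finally, $M\succ_u M_i\succ_u M'$, because $a_i$ is the only application ranking either pair. Apply \eqref{eq:pres} twice.
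\end{proof}

\subsection{Proof of Proposition~\ref{prop:ineq}}\label{app:ineq}

\begin{proof}
Let $N(z)=\{i:Z_i<z_i\}$. For a real function $g$ on the subsets of $D$, define
\[
  \Lambda_g(z)=\sum_{i\in D}\Phi(z_i)+\E\,g(N(z)).
\]
Call $g$ \emph{$n$-valid} if $\Lambda_g(z)\geq0$ for all $z\in[0,1]^d$ whose coordinates are multiples of $2^{-n}$. The proposition says that $\Lambda_{g_0}\geq0$, where
\[
  g_0(N)=-\frac1q-[N=D]+[N=\varnothing].
\]
Because $F$ is continuous, so is $\Lambda_{g_0}$. It is therefore enough to show that $g_0$ is $n$-valid for every $n$.

\medskip\noindent\emph{Step 1: removing a digit.} Write $z=(\mathbf 1_S+z')/2$, with $S\subseteq D$ and $z'\in[0,1]^d$. For $N\subseteq D$, put $I=S\cap N$ and $J=S\cup N$, and define
\begin{equation}\label{eq:T}
  T_Sg(N)=\frac{|S|}q+|I|+g(I)+\sum_{i\in J\setminus I}g(J\setminus\{i\})+\big(d-|J\setminus I|\big)\,g(J).
\end{equation}
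I claim that $\Lambda_g(z)=p\,\Lambda_{T_Sg}(z')$. Write $Z=(\mathbf 1_{c_1}+Z')/2$, where $Z'$ has the law of $Z$ and is independent of $c_1$, and let $N=\{i:Z'_i<z'_i\}$. By \eqref{eq:phi} and \eqref{eq:mean},
\[
  \sum_i\Phi(z_i)=p\Big(\sum_i\Phi(z_i')+\frac{|S|}q+\E|I|\Big).
\]
Almost surely, if $c_1=D$ then $N(z)=I$. If $c_1=\{i\}$, then $N(z)=J\setminus\{i\}$ when $i\in J\setminus I$, and $N(z)=J$ otherwise. This proves the claim. In particular, $g$ is $(n+1)$-valid if every $T_Sg$ is $n$-valid.

\medskip\noindent\emph{Step 2: the induction hypothesis.} For $A\subseteq D$, let $B=D\setminus A$ and $s=|A|$. For $N\subseteq D$, let $\nu=|N\cap A|$ and $R=[B\subseteq N]$. Write $a_+=\max(a,0)$, and define
\begin{align*}
  \varphi_1(N)&=(\nu-1)_+-R\,\nu,\\
  \varphi_2(N)&=(s-1)[\nu=0]+(\nu-2)_+-R\,(\nu-1)_+,\\
  g_j^A(N)&=\frac{s-1-j}{q}+\varphi_j(N)\qquad(j=1,2).
\end{align*}
Thus $\varphi_j(N)=-1$ if $R=1$ and $\nu\geq j$, and $\varphi_j(N)\geq0$ otherwise. I prove by induction on $n$ that $g_0$ and all $g_j^A$ with $s\geq j+1$ are $n$-valid.

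For $n=0$, we have $\Lambda_g(\mathbf 1_N)=|N|/q+g(N)$. For $g_0$, this equals $1-1/q$ at $\varnothing$, zero at $D$, and $(|N|-1)/q$ elsewhere. The function $g_j^A$ can be negative only if $R=1$ and $\nu\geq j$. In that case $|N|\geq d-s+j$, so $|N|/q+g_j^A(N)\geq(d-1)/q-1=0$.

\medskip\noindent\emph{Step 3: other valid functions.} Assume the hypothesis for $n$, and say \emph{valid} for $n$-valid. Nonnegative functions are valid, and so is any function that lies pointwise above a valid one. Let $z$ be on the grid of multiples of $2^{-n}$, and let $A$ and $K$ be nonempty. Apply the validity of $g_0$ after setting the coordinates in $A$ to one, and again after setting those outside $K$ to zero. This gives
\[
  \sum_{i\in B}\Phi(z_i)+\frac{s-1}q-\Prb(B\subseteq N(z))\geq0,\qquad
  \sum_{i\in K}\Phi(z_i)-\frac1q+\Prb(N(z)\cap K=\varnothing)\geq0 .
\]
Since $\Phi\geq0$, the following functions of $N$ are valid:
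\begin{enumerate}[label=(V\arabic*)]
  \item $(s-1)/q-R$, by the first inequality;
  \item $(s-2)/q-R+[N\cap K=\varnothing]$ for nonempty $K\subseteq A$, by adding the two inequalities;
  \item $g(N\setminus\{i\})-1/q+[i\notin N]$ for any valid $g$, by adding the second inequality with $K=\{i\}$ to the inequality for $g$ with $z_i$ set to zero.
\end{enumerate}

\medskip\noindent\emph{Step 4: the function $g_0$.} Substituting into \eqref{eq:T}, and using $d+1=q+2$,
\[
  T_Sg_0(N)=\frac{|S|-2}q+(|I|-1)_+-[I=D]-|I|\,[J=D]+[I=\varnothing,\ |J|=1]+d\,[J=\varnothing].
\]
This equals $g_0$ if $|S|=1$ or $S=D$. It equals $g_1^S$ if $2\leq|S|\leq d-1$, and $g_2^D$ if $S=\varnothing$. All of these are valid, so $g_0$ is $(n+1)$-valid.

\medskip\noindent\emph{Step 5: preparing the functions $g_j^A$.} Fix the coordinates of $z$ in $A$. As a function of the coordinates in $B$, $\Lambda_{g_j^A}$ equals, up to a constant,
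\[
  \sum_{i\in B}\Phi(z_i)-\E\Big(W\prod_{i\in B}[Z_i<z_i]\Big),
\]
where $W\geq0$ depends only on $(Z_i)_{i\in A}$. This function is symmetric and submodular. Its minimizers on the grid of multiples of $2^{-n-1}$ are therefore closed under permutations and under coordinatewise maxima \citep{topkis}. Taking the maximum of all permutations of one minimizer gives a minimizer that is constant on $B$. So it suffices to show that $T_Sg_j^A$ is valid when $S\cap B$ is either $B$ or empty.

Let
\[
  c=s-1-j\geq0,\quad t=|S\cap A|,\quad u=|I\cap A|,\quad v=|J\cap A|,\quad m=|B\setminus I| .
\]
The symbols $\nu$ and $R$ continue to refer to $N$, so that $u\leq t\leq v$ and $u+v=t+\nu$. By \eqref{eq:T}, $T_Sg_j^A=(|S|+2c)/q+\tau$, where
\[
  \tau=c+|I|+\varphi_j(I)+\sum_{i\in J\setminus I}\varphi_j(J\setminus\{i\})+\big(d-|J\setminus I|\big)\varphi_j(J).
\]
Suppose $B\subseteq J$ and $v\geq j$. Then $\varphi_j(J)=-1$, and $\varphi_j(J\setminus\{i\})$ equals $v-j$ for $i\in B$ and $-[v>j]$ for $i\in J\cap A$. Also $c+|I|=d-1-j+u-m$. This gives the first two lines below. In all other cases, $J\neq D$ and $\varphi_j$ is nonnegative on the subsets of $J$, which gives the third:
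\begin{align}
  \tau&=\varphi_j(I)-1 &&\text{if }B\subseteq J\text{ and }v=j,\label{eq:a}\\
  \tau&=u+\varphi_j(I)-1-j+m(v-j) &&\text{if }B\subseteq J\text{ and }v>j,\label{eq:b}\\
  \tau&\geq c+u+\varphi_j(I)+\varphi_j(J)\geq0 &&\text{otherwise.}\label{eq:c}
\end{align}
Two cases remain to be checked for each $j$.
\begin{itemize}
\item \emph{Case I: $B\subseteq S$}, which includes $B=\varnothing$. Then $B\subseteq J$, and $m=0$ exactly when $R=1$. If $v=t$, then $I=N$. Since $|B|=q+1-s$,
\[
  T_Sg_j^A=\frac{s+t-1-2j}{q}+(1+\tau).
\]
\item \emph{Case II: $B\neq\varnothing$ and $S\cap B=\varnothing$.} Then $m\geq1$ and $\varphi_j(I)\geq0$, and $B\subseteq J$ exactly when $R=1$. Here
\[
  T_Sg_j^A=\frac{t+2c}{q}+\tau .
\]
\end{itemize}

\medskip\noindent\emph{Step 6: the function $g_1^A$.} Consider Case I. For $v\geq2$, equation \eqref{eq:b} and $u+\varphi_1(I)\geq0$ give
\begin{equation}\label{eq:d}
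  1+\tau\geq-1\ \text{ if }R=1,\qquad 1+\tau\geq u+v-2=t+\nu-2\ \text{ if }R=0 .
\end{equation}
\begin{itemize}
  \item If $t\geq2$, then $v\geq2$, and \eqref{eq:d} shows that $T_Sg_1^A$ lies above (V1).
  \item If $t=1$, then $1+\tau\geq\varphi_1(N)$. For $v=1$ this is \eqref{eq:a} with $I=N$. For $v\geq2$ we have $\nu\geq1$, and it follows from \eqref{eq:d}. Hence $T_Sg_1^A\geq g_1^A$.
  \item If $t=0$, then $u=0$, $v=\nu$, and $\varphi_1(I)=0$. Use \eqref{eq:c} for $\nu=0$, \eqref{eq:a} for $\nu=1$, and \eqref{eq:d} for $\nu\geq2$ to get $1+\tau\geq\varphi_2(N)$. Hence $T_Sg_1^A\geq g_2^A$. For $s\geq3$ the function $g_2^A$ is valid by hypothesis. For $s=2$ it equals $-1/q+[\nu=0]-[N=D]$, which lies above $g_0$.
\end{itemize}
In Case II, equations \eqref{eq:a}--\eqref{eq:c} give $\tau\geq-1$ if $R=1$ and $v\geq1$, and $\tau\geq(v-1)_+$ otherwise. If $t=0$, then $v=\nu$ and $T_Sg_1^A\geq g_1^A$. If $t\geq1$, then $t+2c\geq s-1$, and $T_Sg_1^A$ lies above (V1).

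\medskip\noindent\emph{Step 7: the function $g_2^A$.} Since $s\geq3$, we always have
\begin{equation}\label{eq:e}
  u+\varphi_2(I)\geq1+[u=0].
\end{equation}
Consider Case I. For $v\geq3$, equations \eqref{eq:b} and \eqref{eq:e} give
\begin{equation}\label{eq:f}
  1+\tau\geq[u=0]-1\ \text{ if }R=1,\qquad 1+\tau\geq[u=0]+v-3\ \text{ if }R=0 .
\end{equation}
\begin{itemize}
  \item If $t\geq3$, then $v\geq3$, and \eqref{eq:f} shows that $T_Sg_2^A$ lies above (V2) with $K=S\cap A$.
  \item If $t=2$, I claim that $1+\tau\geq\varphi_2(N)$, so that $T_Sg_2^A\geq g_2^A$. For $v=2$ this is \eqref{eq:a} with $I=N$. Let $v\geq3$, so that $\nu\geq1$. If $\nu=1$, then $u=0$, and \eqref{eq:f} gives $1+\tau\geq0$. If $\nu\geq2$ and $R=1$, it gives $1+\tau\geq-1$. If $\nu\geq2$ and $R=0$, then \eqref{eq:b} gives $1+\tau\geq u+v-4=\nu-2$.
  \item If $t=1$, let $S\cap A=\{i\}$. Then $[u=0]=[i\notin N]$, and $N\setminus\{i\}$ has $v-1$ elements in $A$. We have $1+\tau\geq\varphi_2(N\setminus\{i\})+[i\notin N]$: by \eqref{eq:c} and \eqref{eq:e} for $v=1$, by \eqref{eq:a} for $v=2$, and by \eqref{eq:f} for $v\geq3$. Hence $T_Sg_2^A$ lies above (V3) with $g=g_2^A$.
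  \item If $t=0$, then $u=0$, $v=\nu$, and $\varphi_2(I)=s-1$. So $1+\tau$ is at least $2s-3$ for $\nu\leq1$, equals $s-1$ for $\nu=2$, and equals $s-3+m(\nu-2)$ for $\nu\geq3$. For $s\geq4$, this gives $T_Sg_2^A\geq1-1/q\geq0$. For $s=3$, it gives $T_Sg_2^A\geq-2/q+1-[N=D]+[N=\varnothing]\geq g_0$.
\end{itemize}
In Case II, equations \eqref{eq:a}--\eqref{eq:c}, together with \eqref{eq:e} and $\varphi_2(I)\geq[u=0]$, give $\tau\geq[u=0]-R$. If $t=0$, then $u=0$ and $T_Sg_2^A\geq0$. If $t\geq1$, then $t+2c\geq s-2$, and $T_Sg_2^A$ lies above (V2) with $K=S$.

All the functions in the hypothesis are thus $(n+1)$-valid, which completes the induction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

\begin{proof}
\emph{Step 1: the functions $\beta_i$.} We have $C_i(r)=\int_0^r h_i\,dG_i$, where $h_i=h$ for $i\geq1$ and $h_0(r)=1-h(1-r)$. Each $h_i$ is nondecreasing, positive on $(0,1]$, and tends to zero at zero. The average $C_i/G_i$ is therefore continuous, positive, and strictly increasing on $(0,1]$, and tends to zero at zero. The function $\beta_i$ is this average times $G_i/(\rho_i+(1-\rho_i)G_i)$, which is continuous, positive, nondecreasing, and at most one on $(0,1]$. So $\beta_i$ is continuous and strictly increasing on $[0,1]$. In particular, the coordinates of $X=(\beta_i(L_i))_i$ are atomless and almost surely positive.

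\medskip\noindent\emph{Step 2: no action earns a positive payoff.} Take any action, with offer $y$, against the guarded offer $X$. Ties between $y$ and $X$ have probability zero, so by Lemma~\ref{lem:guard} the action wins with probability at most $\Prb(y\text{ beats }X)$. Define $r_i$ by $\beta_i(r_i)=\min(y_i,\beta_i(1))$. Almost surely, $y_i>X_i$ exactly when $r_i>L_i$. The expected payment to seller $i$ is therefore
\[
  y_i\big(\rho_i+(1-\rho_i)G_i(r_i)\big)\geq C_i(r_i).
\]
Let $z=(r_1,\dots,r_k,1-r_0)$. The event that $Z<z$ in all coordinates means that $y$ has the lower fee and wins every application. The event that $Z>z$ in all coordinates means that $y$ has the higher fee and loses every application. Outside these events, the fee decides. By Proposition~\ref{prop:ineq},
\begin{equation}\label{eq:nodev}
  \Prb(y\text{ beats }X)=G_0(r_0)+\Prb(Z<z)-\Prb(Z>z)\leq\sum_{i=0}^kC_i(r_i).
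\end{equation}
Hence the payoff is at most zero.

\medskip\noindent\emph{Step 3: the strategy earns zero.} Against an independent copy of itself, the strategy wins with probability $1/2$. By \eqref{eq:mean}, its expected payments are
\begin{equation}\label{eq:pay}
  \E C_i(L_i)=\frac1{k(k+1)}\quad(i\geq1),\qquad
  \E C_0(L_0)=\frac12+\frac1{k(k+1)}-\frac1k=\frac{k-1}{2(k+1)} .
\end{equation}
These sum to $1/2$, so the strategy is a best reply to itself.

\medskip\noindent\emph{Step 4: how often the lower fee wins.} Let $Z$ and $Z'$ be the two searchers' draws, and let $\pi$ be the probability that $Z>Z'$ in all coordinates. The lower fee wins with probability $2\pi$. The event $Z>Z'$ requires $c_1\supseteq c_1'$. With probability $p$ the two sets are equal, and the comparison restarts. With probability $dp^2$, the set $c_1$ is $D$ and $c_1'$ is a singleton, and one coordinate remains to be compared. So $\pi=p\pi+dp^2/2$, which gives $2\pi=p=1/(k+2)$.
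\end{proof}

\subsection{Proof of Proposition~\ref{prop:shares}}\label{app:shares}

\begin{proof}
Write $|x|=\sum_ix_i$ and $\omega(x,y)=[x\text{ beats }y]$. I use only two properties of $\omega$, for $x$ and $y$ that differ in every coordinate: it depends only on the set $\{i:x_i>y_i\}$, and $\omega(x,y)+\omega(y,x)=1$. Call a nonnegative random vector $Y$ with finite mean \emph{secure} if
\begin{equation}\label{eq:secure}
  \E\,\omega(x,Y)-|x|\leq\tfrac12-\E|Y|
\end{equation}
whenever each $x_i$ is positive and is not an atom of $Y_i$. Let $X^*=(C_i(L_i))_i$, the offer of Proposition~\ref{prop:exist} in the all-pay case. By \eqref{eq:nodev} and \eqref{eq:pay}, $X^*$ satisfies \eqref{eq:secure} for all $x\geq0$.

\medskip\noindent\emph{Step 1: every secure $Y$ has the same marginals as $X^*$.} Take $X^*$ and $Y$ independent. Fix $i$ and a smooth function $\eta$ with compact support in $(0,\infty)$. For small $|\varepsilon|$, the map $\theta(a)=a+\varepsilon\eta(a)$ is an increasing bijection of $[0,\infty)$. Let it act on vectors through coordinate $i$ only. The coordinates of $\theta X^*$ are atomless, so \eqref{eq:secure} gives
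\[
  \E\,\omega(\theta X^*,Y)-\E|\theta X^*|\leq\tfrac12-\E|Y|,\qquad
  \E\,\omega(\theta^{-1}Y,X^*)-\E|\theta^{-1}Y|\leq\tfrac12-\E|X^*| .
\]
The two terms in $\omega$ sum to one. Adding the inequalities, and using $a-\theta^{-1}(a)=\varepsilon\eta(\theta^{-1}(a))$,
\[
  \varepsilon\big(\E\,\eta(X_i^*)-\E\,\eta(\theta^{-1}(Y_i))\big)\geq0 .
\]
Letting $\varepsilon\to0$ from both sides gives $\E\eta(X_i^*)=\E\eta(Y_i)$. So the two laws agree on $(0,\infty)$, and hence everywhere.

\medskip\noindent\emph{Step 2: symmetric equilibria.} Let $Y$ be a searcher's offer in a symmetric equilibrium. Its coordinates may have atoms. Define
\[
  \ell_i(a)=a\big(\rho_i+(1-\rho_i)\Prb(Y_i<a)\big),\qquad
  \kappa_i(a)=a\big(\rho_i+(1-\rho_i)\Prb(Y_i\leq a)\big).
\]
Given $Y$, draw each $\hat Y_i$ independently and uniformly from the interval between $\ell_i(Y_i)$ and $\kappa_i(Y_i)$. Each searcher's expected payment to seller $i$ is $\E\hat Y_i$. Its payoff is $\frac12-\E|\hat Y|$, which is nonnegative, so $\hat Y$ has finite mean. I show that $\hat Y$ is secure.

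Take $\hat x$ such that each $\hat x_i$ is positive and is not an atom of $\hat Y_i$. Let $x_i=\min\{a:\kappa_i(a)\geq\hat x_i\}$. Then $x_i>0$, and $\hat x_i=\lambda_i\kappa_i(x_i)+(1-\lambda_i)\ell_i(x_i)$ for some $\lambda_i\in[0,1]$. If $Y_i<x_i$, then $\hat Y_i\leq\kappa_i(Y_i)<\hat x_i$. If $Y_i>x_i$, then $\hat Y_i\geq\ell_i(Y_i)>\kappa_i(x_i)\geq\hat x_i$. If $x_i$ is an atom of $Y_i$, then $\ell_i(x_i)<\kappa_i(x_i)$, since $\hat x_i$ is not an atom of $\hat Y_i$. In that case, given $Y_i=x_i$, we have $\hat Y_i<\hat x_i$ with probability $\lambda_i$.

Consider the guarded offer whose coordinates are drawn independently, equal to $x_i+\delta$ with probability $\lambda_i$ and to $x_i-\delta$ otherwise. Let $\delta\downarrow0$ along values that avoid the atoms of the $Y_i$. The expected payment tends to $|\hat x|$. The set of coordinates in which this offer exceeds $Y$ converges in law to $\{i:\hat x_i>\hat Y_i\}$. By Lemma~\ref{lem:guard}, the lower limit of the payoff is at least $\E\,\omega(\hat x,\hat Y)-|\hat x|$. No deviation is profitable, so $\hat Y$ is secure. By Step 1, seller $i$ earns $2\E\hat Y_i=2\E X_i^*$, and \eqref{eq:pay} gives the stated values.

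\medskip\noindent\emph{Step 3: all equilibria of the all-pay game.} Let $Y^1,Y^2$ be the offers in an equilibrium, and $u_1,u_2\geq0$ the payoffs, so that
\[
  u_1+u_2=1-\E|Y^1|-\E|Y^2|.
\]
Searcher 1 could play the guarded offer $X^*$. By Lemma~\ref{lem:guard} and \eqref{eq:secure} for $X^*$,
\[
  u_1\geq1-\E\,\omega(Y^2,X^*)-\E|X^*|\geq\tfrac12-\E|Y^2| .
\]
Hence $u_2\leq\frac12-\E|Y^1|$. No guarded offer gives searcher 2 more than $u_2$, so $Y^1$ is secure. The same holds for $Y^2$, and Step 1 applies to both.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coin}}\label{app:coin}

\begin{proof}
Take $d=k$ in Section~\ref{subsec:dist}, so that $q=k-1$. For $i=1,\dots,k$, let $L_i=Z_i$, $G_i=F$, and $C_i=\Phi/2$, and define $\beta_i$ by \eqref{eq:bid}. Suppose the rival bids $(\beta_i(L_i))_i$. As in Appendix~\ref{app:exist}, any vector of bids corresponds to levels $z\in[0,1]^k$ and costs at least $\sum_i\Phi(z_i)/2$ in expectation. By Proposition~\ref{prop:ineq}, it wins with probability
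\[
  \frac12+\frac12\big(\Prb(Z<z)-\Prb(Z>z)\big)\leq\frac12-\frac1{2q}+\frac12\sum_i\Phi(z_i).
\]
So no bid earns more than $\frac12-\frac1{2q}$. The strategy itself wins half the time and, by \eqref{eq:mean}, pays $1/(2qk)$ to each application. It attains the bound, and is therefore a symmetric equilibrium.

Now let $\omega(x,y)$ be $1$ if $x$ exceeds $y$ in all coordinates, $0$ if $y$ exceeds $x$ in all coordinates, and $1/2$ otherwise. This function has the two properties used in Appendix~\ref{app:shares}. By the bound above, $X^*=(\Phi(Z_i)/2)_i$ satisfies \eqref{eq:secure} for all $x\geq0$, and its coordinates are atomless. The three steps of that proof apply with single transactions in place of guarded offers. They show that application $i$ earns $2\E X_i^*=1/(k(k-1))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:costly}}\label{app:costly}

\begin{proof}
Fix an equilibrium. Let $Q_j$ and $P_j$ be searcher $j$'s expected payments to the applications and to the proposer, and let $u_j$ be its payoff. Let $Y$ be searcher 2's offer.

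Searcher 1 can deviate as follows, with all draws independent. It picks an application $a_i$ uniformly, draws its bid there uniformly from $[0,2/k]$, and bids zero elsewhere. It draws its fee uniformly from $[0,1]$, and adds the single guard $M_i$. The expected cost is $2/k+1/2$. The second case in the proof of Lemma~\ref{lem:guard} uses only this guard, so searcher 1 wins whenever its fee exceeds $Y_0$ and its bid exceeds $Y_i$. This fails with probability at most
\[
  \E Y_0+\frac1k\sum_{i=1}^k\frac k2\,\E Y_i\leq P_2+\frac{Q_2}2 .
\]
Hence $u_1\geq\frac12-\frac2k-P_2-\frac12Q_2$, and symmetrically for $u_2$. Since $u_1+u_2=1-P_1-P_2-Q_1-Q_2$, adding the two bounds gives $Q_1+Q_2\leq8/k$.
\end{proof}

\end{document}
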